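# Zero-Error Distributed Source Encryption with Correlated Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much key the distributed cryptosystem of Oohama and Santoso needs when decryption must never fail. Sources and keys are finite and memoryless, the source distribution has full support, the ciphertext lengths are unrestricted, and the mutual information between plaintexts and ciphertexts must vanish. Slepian–Wolf coding is then impossible, yet the correlation of the sources still saves key. We determine the minimum key length when the keys are conditionally independent given their common part. The formula is multi-letter, and becomes single-letter when one key is a function of the other. For arbitrary keys, compressing each source separately is strictly suboptimal whenever it misses Shannon's lower bound. In that case, for nondegenerate sources, the lower bound is attained if and only if the two keys determine each other.

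## I. Introduction

In the framework of Oohama and Santoso [1], two terminals encrypt correlated sources $X_1,X_2$ with correlated keys $K_1,K_2$, and a sink holding both keys decrypts. Secure transmission is possible when the Slepian–Wolf region meets a region determined by the keys. In particular, $H(K_1K_2)$ has to cover only $H(X_1X_2)$, rather than $H(X_1)+H(X_2)$.

This saving comes from Slepian–Wolf coding [2], and the results of [1] require a positive error tolerance $\delta$. We ask what happens at $\delta=0$. For sources of full support, each ciphertext and its key must then determine the whole plaintext, so the information shared by the sources is transmitted twice. *Must it also be paid for twice in key?*

We measure leakage by mutual information and do not restrict the ciphertext lengths. For sources of full support we prove the following.

- a) If the keys are conditionally independent given their common part, a two-sided information bottleneck gives the minimum key length. If one key is a function of the other, the formula is single-letter.
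- b) For arbitrary keys, even without a common part, separate compression is strictly suboptimal unless it already meets Shannon's lower bound. For binary sources and noisy binary keys, the gain can approach a factor of two.
- c) Suppose that separate compression misses the lower bound and the source is nondegenerate. Then the bound is attained exactly when the keys determine each other.

For general keys we obtain bounds, not the exact minimum.

The direct part of [1] comes from [3], and [4] treats the same system under the mutual information criterion. These works allow decoding errors. Error-free encryption of one source is studied in [5]. Two separately decrypted sources are considered in [6], with each source compressed to its own entropy. This is the best earlier method we know for our problem. Yamamoto [7] studied cipher systems whose encoder sees both correlated sources.

The closest technique is the permutation cipher of Kang and Liu [8], in which a key of rate above the entropy hides everything about a sequence except its type. We use their idea, but here neither terminal knows the joint type, and the terminals may be unable to agree on a permutation. We also borrow the use of dummy messages to mask a histogram [9], and Witsenhausen's use of signs of long sums [10].

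## II. Zero-Error Secure Source Coding Problem

### A. Preliminaries

*Sources and Keys:* The sources and the keys are two mutually independent discrete memoryless sources on finite sets, specified by $p_{X_1X_2}$ and $p_{K_1K_2}$. Throughout we assume that
$$p_{X_1X_2}(x_1,x_2)>0\ \text{ for all }(x_1,x_2),\qquad H(X_i)>0,\quad H(K_i)>0 .$$

*Notation:* We use $N=\lceil\beta n\rceil$ key letters for $n$ source letters; [1] has $\beta=1$. We write $\mathbf X_i=X_i^n$ and $\mathbf K_i=K_i^N$. A symbol without its terminal index denotes the pair, as in $\mathbf X=(\mathbf X_1,\mathbf X_2)$. Logarithms have base 2, $h$ is the binary entropy, and "distance" means total variation distance.

We need three standard facts (see [2], [11] for the first two). Appendix A recalls their proofs.

**Lemma 1.** Fix $\gamma>0$. Let $(A_1,A_2,Y)$ consist of $O(n)$ independent letters, each drawn from one of finitely many fixed laws on finite sets.

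- a) For large $n$ there is a function of $A_1$, of at most $H(A_1|Y)+\gamma n$ bits, which together with $Y$ recovers $A_1$ except with probability $2^{-\Omega(n)}$.
- b) Suppose that $\log|\mathcal S_i|\le H(A_i|Y)-\gamma n$ for $i=1,2$, and $\log(|\mathcal S_1||\mathcal S_2|)\le H(A_1A_2|Y)-\gamma n$. Then there are functions $S_i\in\mathcal S_i$ of $A_i$ such that, up to distance $2^{-\Omega(n)}$, the pair $(S_1,S_2)$ is uniform and independent of $Y$. The analogous statement holds for a single string.
- c) If two joint laws of $\mathbf X$ and a finite variable $C$ have the same $\mathbf X$-marginal and distance $\tau$, their values of $I(\mathbf X;C)$ differ by at most $h(\tau)+\tau n\log(|\mathcal X_1||\mathcal X_2|)$.

### B. System Description

1. *Encryption:* Terminal $i$ computes $C_i=\Phi_i^{(n)}(\mathbf K_i,\mathbf X_i)$. The map is deterministic and has an arbitrary finite range.
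2. *Transmission:* The ciphertexts are public. The keys reach the sink privately.
3. *Decryption:* The sink outputs $\Psi^{(n)}(\mathbf K,C)$.

Set $p_{\rm e}=\Pr[\Psi^{(n)}(\mathbf K,C)\ne\mathbf X]$ and $\Delta_{\rm MI}^{(n)}=I(\mathbf X;C)$. Unlike [1], we do not require the number of ciphertext pairs to equal the number of correctly decoded plaintext pairs.

**Definition 1.** A number $\beta$ is *admissible* if there is a sequence of systems with $p_{\rm e}=0$ and $\Delta_{\rm MI}^{(n)}\to0$. Let $\beta^*$ be the infimum of the admissible numbers.

By full support, $p_{\rm e}=0$ is possible exactly when each $\Phi_i^{(n)}(\mathbf k_i,\cdot)$ is injective for every key of positive probability. To see necessity, fix the other terminal's inputs. Our problem is therefore also that of two separate receivers facing one adversary.

**Property 1.** Suppose that $\Delta_{\rm MI}^{(n)}\to0$ and that each $\mathbf X_i$ can be decoded from $(C_i,\mathbf K_i)$ except with probability $2^{-\Omega(n)}$. Then $\beta$ is admissible.

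Indeed, each terminal can run its own decoder and, if decoding fails, send a flag and its plaintext instead. By Lemma 1 c), this changes the leakage by $o(1)$.

Define
$$\underline\beta=\max\left\{\frac{H(X_1)}{H(K_1)},\frac{H(X_2)}{H(K_2)},\frac{H(X_1X_2)}{H(K_1K_2)}\right\},$$
$$\overline\beta=\max\left\{\frac{H(X_1)}{H(K_1)},\frac{H(X_2)}{H(K_2)},\frac{H(X_1)+H(X_2)}{H(K_1K_2)}\right\}.$$

**Property 2.** We have $\underline\beta\le\beta^*\le\overline\beta$.

The lower bound is Shannon's inequality $H(\mathbf X)\le I(\mathbf X;C)+H(\mathbf K)$ [12], applied to the pair and to each terminal. For the upper bound, compress each source by Lemma 1 a), add one-time pads obtained from Lemma 1 b), and use Property 1. We call this method *separate compression*.

## III. Main Results

### A. Two Bottleneck Functions

**Definition 2.** For $a_1,a_2\ge0$, let
$$\Lambda(a_1,a_2)=\inf\frac1\ell I(X_1^\ell X_2^\ell;U_1U_2).$$
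The infimum is over $\ell\ge1$ and finite variables such that $U_1-X_1^\ell-X_2^\ell-U_2$ is a Markov chain and $H(X_i^\ell|U_i)\le\ell a_i$. For $a\ge0$, let
$$\Theta(a)=\max\{H(X_2|X_1U):\ U-X_2-X_1,\ H(X_2|U)\le a,\ |\mathcal U|\le|\mathcal X_2|+1\}.$$

The Markov chain gives
$$I(X^\ell;U_1U_2)=I(X_1^\ell;U_1)+I(X_2^\ell;U_2)-I(U_1;U_2).\tag{1}$$
Hence $\Lambda$ is determined by the multi-letter biclustering region of [13], for which we know no general single-letter formula. The function $\Theta$ is a form of the conditional entropy bound of Witsenhausen and Wyner [14].

**Property 3.**

- a) $\Lambda$ is convex. It is nonincreasing and 1-Lipschitz in each argument.
- b) $\Lambda(0,a)=H(X_1X_2)-\Theta(a)$.
- c) For every $\gamma>0$ there are $\ell$ and deterministic functions $W_i$ of $X_i^\ell$ such that $H(W_1W_2)\le\ell(\Lambda(a_1,a_2)+\gamma)$ and $H(X_i^\ell|W_i)\le\ell(a_i+\gamma)$.

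Property 3 is proved in Appendix B.

### B. The Minimum Key Length

We begin with a converse that holds for all keys.

**Theorem 1.** If $\beta$ is admissible, then every finite variable $V$ with $K_1-V-K_2$ satisfies
$$\beta I(V;K_1K_2)\ge\Lambda\bigl(\beta H(K_1|V),\,\beta H(K_2|V)\bigr).\tag{2}$$
In particular, the choice $V=K_1$ gives
$$H(X_1X_2)\le\beta H(K_1)+\Theta\bigl(\beta H(K_2|K_1)\bigr).\tag{3}$$
The same conclusions hold if we require only $\Delta^{(n)}_{\rm MI}=o(n)$ and $p_{\rm e}\le2^{-nE}$ for some $E>D(p_{X_1}p_{X_2}\|p_{X_1X_2})$.

Replacing $\Theta(a)$ by $a$ in (3) gives the sum condition of [1]. Thus key of rate $a$ that is unknown to the first terminal is now worth at most $\Theta(a)$.

**Theorem 2.** Suppose that $K_0$ is both a function of $K_1$ and a function of $K_2$, and that $K_1-K_0-K_2$. Then
$$\beta^*=\min\bigl\{\beta:\ \beta H(K_0)\ge\Lambda\bigl(\beta H(K_1|K_0),\beta H(K_2|K_0)\bigr)\bigr\}.\tag{4}$$
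In particular, if $K_1$ is a function of $K_2$, then $\beta^*$ is the least $\beta$ satisfying (3). If $K_1=K_2$, then $\beta^*=H(X_1X_2)/H(K_1)$.

For general keys, Property 2 determines $\beta^*$ when $\underline\beta=\overline\beta$. The next theorem treats the remaining case. Call the source *nondegenerate* if the laws $p_{X_1|X_2=x_2}$ are pairwise distinct, and so are the laws $p_{X_2|X_1=x_1}$.

**Theorem 3.** Suppose that $\underline\beta<\overline\beta$.

- a) We have $\beta^*<\overline\beta$.
- b) For a nondegenerate source, $\beta^*=\underline\beta$ if and only if $H(K_1|K_2)=H(K_2|K_1)=0$.

**Corollary 1.** Let $X_1,X_2$ be uniform bits that differ with probability $q\in(0,1/2)$.

- a) If $K_1$ is a function of $K_2$, then $\beta^*$ is the least $\beta$ such that
$$\beta H(K_1)+h(d)\ge1+h(q+d-2qd),$$
where $d\in[0,1/2]$ is defined by $h(d)=\min\{1,\beta H(K_2|K_1)\}$.
- b) Let $K_1,K_2$ be uniform bits that differ with probability $p\in(0,1/2)$. Then $\beta^*>1$, and $\beta^*\to1$ as $q\to0$, uniformly in $p$. In contrast, $\overline\beta=2/(1+h(p))$ for all $q$.

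**Remark 1.** The maximum mutual information $\Delta^{(n)}_{\rm max-MI}$ of [1] is taken over plaintext laws on the correct decoding set. Here this set is the whole space, so Shannon's inequality gives
$$\Delta^{(n)}_{\rm max-MI}\ge n\log(|\mathcal X_1||\mathcal X_2|)-NH(K_1K_2).$$
For $\beta^*<\beta<\overline\beta$ this grows linearly, although $\Delta_{\rm MI}^{(n)}$ can vanish. So the two criteria have different thresholds at zero error, even for sources with uniform marginals. Since $\Delta_{\rm MI}^{(n)}=0$ implies $\Delta_{\rm max-MI}^{(n)}=0$, exactly zero leakage is impossible in this range. The leakage bounds for our constructions decay polynomially in $n$.

## IV. Proofs of the Main Results

### A. Proof of Theorem 1

We first show that
$$H(\mathbf X_i|C_i\mathbf K_i)=o(n).\tag{5}$$
Run the system on the source law $(p_{X_1}p_{X_2})^n$, and fix $E'$ with $D(p_{X_1}p_{X_2}\|p_{X_1X_2})<E'<E$. With probability $1-o(1)$, the likelihood ratio of this law to the true law is at most $2^{nE'}$. The new error probability is therefore at most $2^{nE'}p_{\rm e}+o(1)=o(1)$.

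By Fano's inequality, $H(\mathbf X_1|C\mathbf K)=o(n)$ under the new law. Under that law $(C_2,\mathbf K_2)-\mathbf K_1-(\mathbf X_1,C_1)$ is a Markov chain, so this entropy equals $H(\mathbf X_1|C_1\mathbf K_1)$. The latter is the same under both source laws. By symmetry, (5) follows.

Generate $\mathbf V=V^N$ from the keys letter by letter, independently of $\mathbf X$. Then
$$I(\mathbf X;C|\mathbf V)\overset{\rm(a)}=\Delta_{\rm MI}^{(n)}+I(\mathbf X;\mathbf V|C)\overset{\rm(b)}\le\Delta_{\rm MI}^{(n)}+I(\mathbf X\mathbf K;\mathbf V)=NI(V;K)+o(n).\tag{6}$$
Step (a) uses the independence of $\mathbf X$ and $\mathbf V$. Step (b) holds because $C$ is a function of $(\mathbf X,\mathbf K)$. From (5) we also have
$$H(\mathbf X_i|C_i\mathbf V)\le NH(K_i|V)+o(n).\tag{7}$$

Given $\mathbf V=\mathbf v$, the keys are independent, so $C_1-\mathbf X_1-\mathbf X_2-C_2$ is a Markov chain. Apply Definition 2 for each $\mathbf v$ and average using convexity. This gives
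$$\tfrac1nI(\mathbf X;C|\mathbf V)\ge\Lambda\bigl(\tfrac1nH(\mathbf X_1|C_1\mathbf V),\tfrac1nH(\mathbf X_2|C_2\mathbf V)\bigr).$$
Now (6), (7) and Property 3 a) yield (2), and Property 3 b) yields (3). ∎

### B. Two Shuffling Lemmas

Consider a list of $G$ pairs $(A_{1,t},A_{2,t})$, of which terminal $i$ holds the $i$th components. Suppose that there are i.i.d. *labels* $W_t\in\mathcal W$ such that, given $(\mathbf X,W^G)$, the pairs are independent with laws $\Gamma_{W_t}$. The terminals need not know the labels. Suppose also that $\log|\mathcal W|\le G$ and that some $\mathcal T\subseteq\mathcal W$ satisfies
$$|\mathcal T|\le G^{1/5},\qquad\Pr[W_t\notin\mathcal T]\le G^{-3}.\tag{8}$$

Shuffling this list reveals at most the histogram of the labels. We mask the histogram as follows.

*Padding:* Put $m=\lceil G^{3/4}\rceil$. For each $w\in\mathcal T$, terminal $i$ holds an independent uniform number $J_{i,w}\in\{1,\dots,m\}$. For each such $w$, append two batches of $m$ fresh independent pairs with law $\Gamma_w$, and modify them:

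1. In the first batch, terminal 1 keeps its first $J_{1,w}$ entries and replaces the rest by a blank symbol. Terminal 2 keeps all its entries.
2. In the second batch, terminal 1 blanks all its entries. Terminal 2 keeps only its first $J_{2,w}$ entries.

The padded list has length $G'=G+O(G^{19/20})$.

**Lemma 2.** After an independent uniform permutation of its $G'$ pairs, the padded list has mutual information $O(G^{-1/25})$ with $\mathbf X$.

We next remove the need for a common permutation. Let $B_i\in\{0,1\}$ be a function of $(X_i^\ell,K_i^\ell)$, with $\ell$ fixed. Call $B=(B_1,B_2)$ *$\epsilon$-stable* if there is a label $W$, jointly distributed with $(X^\ell,B)$ and taking at most five values, with the following properties.

- One value $\star$ has probability at least $1-\epsilon$.
- Given $(X^\ell,W)$, the pair $B$ has a law $\Gamma_W$ that depends only on $W$.
- For each $w$, the terminals can generate a pair with law $\Gamma_w$ by applying local functions to $\ell$ fresh key letters.

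**Lemma 3.** For every $\eta>0$ there is $\epsilon(\eta)\in(0,1)$, independent of $\ell$, for which the following holds. Compute an $\epsilon(\eta)$-stable pair on each of $M$ disjoint blocks, where $M$ is large. Give the terminals $o(M)$ fresh key letters and uniform secrets $S_1,S_2$ on suitable sets of size at most $2^{\eta M}$, independent of each other and of everything else. Then terminal $i$ can form a message which, together with $S_i$, determines $B_i^M$. The mutual information between $\mathbf X$ and the pair of messages tends to zero as $M\to\infty$.

Lemmas 2 and 3 are proved in Appendices C and D.

### C. Proof of Theorem 2

Let $\beta_0$ be the right side of (4). Theorem 1 with $V=K_0$ gives $\beta^*\ge\beta_0$.

Suppose that $H(K_0)=0$. The keys are then independent, so $\overline\beta=\max_iH(X_i)/H(K_i)$. Since $\Lambda(a_1,a_2)\ge H(X_i)-a_i$, we have $\beta_0\ge\overline\beta$, and Property 2 completes the proof.

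Now let $H(K_0)>0$ and $\beta>\beta_0$. Put $a_i=\beta H(K_i|K_0)$ and $\Lambda=\Lambda(a_1,a_2)$, and choose $\gamma>0$ with
$$\beta H(K_0)>\Lambda+12\gamma.\tag{9}$$
Apply the functions of Property 3 c) to $G=\lfloor n/\ell\rfloor$ source blocks, obtaining pairs $W_t=(W_{1,t},W_{2,t})$. Each pair serves as its own label, so $\Gamma_w$ is a point mass. Pad the list with $\mathcal T=\mathcal W$.

*Choice of Permutations:* Except with probability $2^{-\Omega(n)}$, the empirical law of the padded list is as close to $p_W$ as we wish. The list then has at most $T=2^{n(\Lambda+2\gamma)}$ distinct rearrangements.

Draw $L=2^{\lceil n(\Lambda+3\gamma)\rceil}$ independent uniform permutations. They send any fixed such list to $L$ independent uniform rearrangements. By the Cauchy–Schwarz inequality, the empirical law of these rearrangements has expected distance at most $\sqrt{T/L}\le2^{-\gamma n/2}$ from uniform. We can therefore fix a public family of $L$ permutations such that using a uniform member, in place of a fully uniform permutation, changes the joint law of $\mathbf X$ and the shuffled list by $2^{-\Omega(n)}$.

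*Encryption:* Terminal $i$ sends two items.

1. Its half of the padded list, rearranged by a common secret member of the family.
2. A description of $\mathbf X_i$ given $W_i^G$, encrypted by a one-time pad. By Lemma 1 a), $n(a_i+3\gamma)$ bits suffice.

*Supply of Secrets:* Apply Lemma 1 b) with $Y=K_0^N$. By conditional independence, terminal $i$ obtains $\lfloor n\max\{a_i-\gamma,0\}\rfloor$ pad bits. Up to distance $2^{-\Omega(n)}$, these bits are jointly uniform and independent of $K_0^N$.

Each pad lacks at most $4\gamma n+1$ further bits. These bits, the index of the permutation and the numbers $J_{i,w}$ total at most $n(\Lambda+11\gamma)+o(n)$ bits. By (9) and Lemma 1 b), they can be extracted from $K_0^N$.

*Reliability and Security:* The key $\mathbf K_i$ determines the permutation and the $i$th pad, so $\mathbf X_i$ is recovered except with probability $2^{-\Omega(n)}$. With exactly uniform secrets and a fully uniform permutation, the second items reveal nothing and Lemma 2 applies to the first. The actual system is within distance $2^{-\Omega(n)}$ of this one. Lemma 1 c) and Property 1 show that $\beta$ is admissible.

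The two special cases follow from $K_0=K_1$, Property 3 b), and $\Theta(0)=0$. ∎

### D. Proof of Theorem 3 a)

The assumption $\underline\beta<\overline\beta$ gives
$$\overline\beta H(K_1K_2)=H(X_1)+H(X_2),\qquad\overline\beta H(K_i)>H(X_i).\tag{10}$$
It also shows that the sources are dependent, and (10) shows that the keys are dependent.

The plan is to construct two bits, each carrying almost one bit about its source given its key, whose joint entropy is less than two. Lemma 3 will let us send them securely at a small extra cost.

*A Stable Pair:* Choose functions $u_i(X_i)$ and $v_i(K_i)$ of mean zero and variance one such that
$$r=\mathbb E[u_1(X_1)u_2(X_2)]\;\mathbb E[v_1(K_1)v_2(K_2)]\ne0.$$
Full support gives $|r|<1$. Define
$$B_i=\mathbf 1\Bigl\{\sum_{t=1}^\ell u_i(X_{i,t})v_i(K_{i,t})>0\Bigr\},$$
and let $\Gamma^x$ be the law of $B$ given $X^\ell=x$. Let $\Gamma$ be the law of the signs of two standard Gaussians with correlation $r$. It has full support and entropy $2-s$, where $0<s<1$.

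Given the sources, the pairs of summands are independent, bounded and centered. Their average covariance matrix converges almost surely to $\left(\begin{smallmatrix}1&r\\r&1\end{smallmatrix}\right)$. By the central limit theorem, $\Gamma^{X^\ell}\to\Gamma$ almost surely. Conditioning on $K_i^\ell$ instead shows that $H(B_i|K_i^\ell)\to1$.

Put $\eta=s/8$ and $\epsilon=\epsilon(\eta)$. Call $x$ *good* if $(1-\epsilon/4)\Gamma\le\Gamma^x\le(1+\epsilon/4)\Gamma$. Fix $\ell$ so large that $X^\ell$ is good with probability at least $1-\epsilon/2$, and
$$H(B_i|K_i^\ell)\ge1-\eta,\qquad H(B_1B_2)\le2-7\eta.\tag{11}$$

Fix a good $x^\star$. Every good $x$ satisfies $\Gamma^x\ge(1-\epsilon/2)\Gamma^{x^\star}$. Given $(X^\ell,B)=(x,b)$ with $x$ good, set $W=\star$ with probability $(1-\epsilon/2)\Gamma^{x^\star}(b)/\Gamma^x(b)$. In all other cases set $W=b$.

Then $\Pr[W=\star]\ge1-\epsilon$. Given $X^\ell$ and $W=\star$, the law of $B$ is $\Gamma^{x^\star}$, which the terminals generate by using $x^\star$ as input. The other four conditional laws are point masses. Hence $B$ is $\epsilon$-stable.

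*Parameters:* By (10), we can choose $\gamma>0$ and then $\beta<\overline\beta$ such that $\gamma\ell<\min\{1,\beta\}$ and
$$\beta H(K_i)>H(X_i)+2\gamma,\qquad\beta H(K_1K_2)>H(X_1)+H(X_2)-\gamma\eta.\tag{12}$$
Compute $B$ on the first $M=\lfloor\gamma n\rfloor$ blocks. Reserve the last $o(n)$ key letters as the fresh letters of Lemma 3. Let $\mathbf K_i'$ consist of all the other key letters, including those used to compute $B_i^M$.

*Encryption:* Terminal $i$ sends two items.

1. The message of Lemma 3.
2. A description of $\mathbf X_i$ given $(\mathbf K_i,B_i^M)$, obtained from Lemma 1 a) and encrypted by a one-time pad.

The description is a function of $\mathbf X_i$ alone. Since
$$H(\mathbf X_i|\mathbf K_iB_i^M)=nH(X_i)-MH(B_i|K_i^\ell),$$
it needs at most $nH(X_i)-(1-2\eta)M$ bits by (11). Including the secret of Lemma 3, terminal $i$ needs at most
$$L_i=nH(X_i)-(1-3\eta)M$$
secret bits.

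*Supply of Secrets:* Put $Y=(\mathbf X,B^M)$. By (11) and the independence of sources and keys,
$$H(\mathbf K_i'|Y)\ge n\beta H(K_i)-2M-o(n),$$
$$H(\mathbf K_1'\mathbf K_2'|Y)\ge n\beta H(K_1K_2)-(2-7\eta)M-o(n).$$
By (12), these exceed $L_i$ and $L_1+L_2$, respectively, by $\Omega(n)$. Lemma 1 b) therefore supplies all the secrets, jointly uniform and independent of $Y$ up to distance $2^{-\Omega(n)}$.

*Reliability and Security:* From $(C_i,\mathbf K_i)$ we recover $B_i^M$, and then $\mathbf X_i$ except with probability $2^{-\Omega(n)}$. The ciphertexts are functions of $Y$, the secrets and the independent reserved key letters. If the secrets are exactly uniform and independent of $Y$, the second items reveal nothing and Lemma 3 gives vanishing leakage. Lemma 1 c) and Property 1 show that $\beta$ is admissible. ∎

### E. Proof of Theorem 3 b)

If the keys determine each other, Theorem 2 gives $\beta^*=\underline\beta$.

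Conversely, suppose that $\beta=\beta^*=\underline\beta$. By continuity, (3) holds at $\beta$. Put $a=\beta H(K_2|K_1)$, and let $U$ attain $\Theta(a)$.

Suppose first that $\beta H(K_1)=H(X_1)$. Then (3) gives $I(U;X_2|X_1)=0$. Thus $p(u|x_1,x_2)$ depends only on $x_1$. It also depends only on $x_2$, so by full support it is constant. Hence $a\ge H(X_2|U)=H(X_2)$, which gives $\beta H(K_1K_2)\ge H(X_1)+H(X_2)$. This contradicts $\beta<\overline\beta$. By symmetry, $\beta H(K_2)=H(X_2)$ is also impossible.

It follows that $\beta H(K_1K_2)=H(X_1X_2)$, and (3) becomes
$$a\le H(X_2|X_1U)\le H(X_2|U)\le a.$$
Thus $I(X_1;X_2|U)=0$. Together with $U-X_2-X_1$, this gives $p_{X_1|X_2=x_2}=p_{X_1|U=u}$ whenever $p(u,x_2)>0$. By nondegeneracy $U$ determines $X_2$, so $a=0$. Hence $H(K_2|K_1)=0$, and by symmetry $H(K_1|K_2)=0$. ∎

### F. Proof of Corollary 1

For a), write $H(X_2|U)=h(e)$ with $e\in[0,1/2]$. Mrs. Gerber's lemma [15] gives $H(X_1|U)\ge h(q+e-2qe)$, with equality for a binary symmetric test channel. Hence
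$$H(X_2|X_1U)\le h(e)+h(q)-h(q+e-2qe),$$
again with equality for that channel. The right side is nondecreasing in $e$, because increasing $e$ degrades the channel. This evaluates $\Theta$, and Theorem 2 gives the claim.

For b), we have $1\le\underline\beta<\overline\beta$, so Theorem 3 b) gives $\beta^*>1$. Take $\ell=1$, $B_i=X_i\oplus K_i$ and $W=X_1\oplus X_2$. Given the sources, $B$ has the law of $(K_1,K_2\oplus W)$, so it is $q$-stable.

If $q\le\epsilon(\eta)$, apply Lemma 3 with $M=n$. Extract the two secrets from disjoint sets of further key positions, each of size slightly above $\eta n$. Since $B_i^n$ and $\mathbf K_i$ determine $\mathbf X_i$, we obtain $\beta^*\le1+2\eta$ for every $p$. ∎

## Appendix

### A. Proof of Lemma 1

By Hoeffding's inequality, except with probability $2^{-\Omega(n)}$, the quantity $-\log p(A_I|Y)$ is within $\gamma n/2$ of $H(A_I|Y)$ for every nonempty $I\subseteq\{1,2\}$. Restrict the law to this event and use independent, uniformly random functions.

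For a), each $y$ leaves at most $2^{H(A_1|Y)+\gamma n/2}$ candidates. The probability of a collision is therefore $O(2^{-\gamma n/2})$.

For b), put $\sigma=|\mathcal S_1||\mathcal S_2|$. Given $y$, the restricted mass of each output pair has variance at most
$$\sigma^{-2}\sum_{I\ne\emptyset}\Bigl(\prod_{i\in I}|\mathcal S_i|\Bigr)2^{-H(A_I|Y)+\gamma n/2}\le3\sigma^{-2}2^{-\gamma n/2}.$$
All $\sigma$ outputs have the same mean mass, so summing the standard deviations proves the claim.

For c), couple $(\mathbf X,C)$ and $(\mathbf X',C')$ so that they agree outside an event $F$ of probability $\tau$. Then
$$H(\mathbf X|C)\le h(\tau)+\tau n\log(|\mathcal X_1||\mathcal X_2|)+(1-\tau)H(\mathbf X'|C',F^c).$$
The last term is at most $H(\mathbf X'|C')$. The reverse bound follows by symmetry. ∎

### B. Proof of Property 3

*Part a).* Monotonicity is clear. Let $(U_1,U_2)$ be feasible for $(a_1+\gamma,a_2)$. Adjoin $X_1^\ell$ to $U_1$ with probability $\theta=\gamma/(a_1+\gamma)$, using an independent coin. The new pair is feasible for $(a_1,a_2)$, and the mutual information grows by $\theta H(X_1^\ell|U_1U_2)\le\ell\gamma$. This proves the Lipschitz bound. Concatenating independent blocks gives midpoint convexity, and continuity then gives convexity.

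*Part b).* The choice $\ell=1$, $U_1=X_1$ gives "$\le$". Conversely, feasibility for $(0,a)$ means that $U_1$ determines $X_1^\ell$. Hence
$$I(X^\ell;U_1U_2)\ge\ell H(X_1X_2)-H(X_2^\ell|X_1^\ell U_2)\ge\ell H(X_1X_2)-\sum_tH(X_{2,t}|X_{1,t}U_2X_2^{t-1}).$$
Let $T$ be uniform on $\{1,\dots,\ell\}$, and put $U=(T,U_2,X_2^{T-1})$. Then $U-X_{2,T}-X_{1,T}$ is a Markov chain, and $H(X_{2,T}|U)=H(X_2^\ell|U_2)/\ell\le a$. By the support lemma, $|\mathcal X_2|+1$ values of $U$ suffice to preserve $p_{X_2}$ and the two conditional entropies. The sum is therefore at most $\ell\Theta(a)$.

*Part c).* Take a feasible pair whose value is within $\gamma/2$ of $\Lambda(a_1,a_2)$. By repetition, $\ell$ can be made arbitrarily large.

The strong functional representation lemma [16] writes $U_i$ as a function of $(X_i^\ell,Q_i)$, where $Q_i$ is finite and independent of $X_i^\ell$, and
$$H(U_i|Q_i)\le I(X_i^\ell;U_i)+\log\bigl(I(X_i^\ell;U_i)+1\bigr)+4.$$
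Take $Q_1,Q_2,X^\ell$ mutually independent. Then
$$I(U_1;U_2|Q)=I(U_1Q_1;U_2Q_2)\ge I(U_1;U_2).$$
By (1), it follows that $H(U_1U_2|Q)\le I(X^\ell;U_1U_2)+O(\log\ell)$. We also have $H(X_i^\ell|U_iQ)\le\ell a_i$.

Each value of $Q$ specifies a pair of deterministic maps. Concatenate these maps over independent blocks, in proportions approximating the law of $Q$. For large $\ell$ this gives the required functions. ∎

### C. Proof of Lemma 2

Give an appended pair from the batches for $w$ the label $w$ if both entries are kept, $w^\circ$ if only the second is kept, and $\bot$ if both are blank. Given $(\mathbf X,W^G,J)$, all $G'$ pairs are independent, with laws determined by their labels. The conditional law of the shuffled list therefore depends only on the histogram of the labels.

Let $\nu_w$ be the number of occurrences of $w$ in $W^G$. For $w\in\mathcal T$, the labels $w$ and $w^\circ$ occur $\nu_w+J_{1,w}$ and $m-J_{1,w}+J_{2,w}$ times, respectively. The histogram is thus a function of
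$$Z=\bigl((\nu_w+J_{1,w},\ \nu_w+J_{2,w})_{w\in\mathcal T},\ (\nu_w)_{w\notin\mathcal T}\bigr).$$
Hence the leakage is at most
$$I(W^G;Z)\le\sum_{w\in\mathcal T}\sum_{i=1}^2\bigl[H(\nu_w+J_{i,w})-\log m\bigr]+H\bigl((\nu_w)_{w\notin\mathcal T}\bigr).$$
By (8), the last term is at most $G[h(G^{-3})+G^{-3}\log|\mathcal W|]=O(1/G)$.

By Hoeffding's inequality, $|\nu_w-\mathbb E\nu_w|>G^{0.51}$ has probability $\theta\le2\exp(-2G^{0.02})$. Conditioning on whether this event occurs gives
$$H(\nu_w+J_{i,w})\le h(\theta)+\log(m+2G^{0.51}+1)+\theta\log(G+m)=\log m+O(G^{-0.24}).$$
There are at most $2G^{0.2}$ such terms, so the total is $O(G^{-0.04})$. ∎

### D. Proof of Lemma 3

Choose $\zeta\in(0,1/2)$ with $h(\zeta)+2\zeta\le\eta/12$, and then $\epsilon=\epsilon(\eta)$ with $2\epsilon^\zeta\le2^{-2\eta}$.

Group the $M$ pairs into $G=\lfloor M/b\rfloor$ packets of length $b=\lceil2\eta^{-1}\log M\rceil$. Encrypt the fewer than $b$ remaining bits at each terminal by one-time pads.

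The label of a packet is the string of its $b$ labels. Let $\mathcal T$ consist of the strings with at most $\zeta b$ entries other than $\star$. Then
$$|\mathcal T|\le2^{b(h(\zeta)+2\zeta)}=O(M^{1/6}),\qquad\Pr[\text{label}\notin\mathcal T]\le2^b\epsilon^{\zeta b}\le M^{-4}.$$
So the hypotheses of Lemma 2 hold for large $M$. By stability, the terminals can generate the dummy packets from $O(G^{19/20}b\ell)=o(M)$ fresh key letters.

Terminal $i$ pads its half using its own numbers $J_{i,w}$. It then permutes its $G'$ packets by its own uniform permutation $\pi_i$ and sends the result. Its secret has length
$$\log G'!+|\mathcal T|\log m+O(b)\le(\eta/2+o(1))M,$$
and this secret allows $B_i^M$ to be recovered.

Finally, $\sigma=\pi_2\pi_1^{-1}$ is uniform and independent of $\pi_1$ and of the data. The two messages can therefore be produced by first applying $\pi_1$ to both halves, and then applying the independent permutation $\sigma$ to the second half. By data processing, they leak no more than the commonly shuffled list. Lemma 2 completes the proof. ∎
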